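\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode,float}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\That}{\widehat{\mathcal{T}}}
\newcommand{\Vt}{\widetilde{V}}
\newcommand{\pit}{\widetilde{\pi}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\rhohat}{\widehat{\rho}}
\newcommand{\gammahat}{\widehat{\gamma}}
\newcommand{\Lb}{\widehat{L}}
\newcommand{\Ub}{\widehat{U}}
\newcommand{\hzns}{\mathcal{H}}
\newcommand{\Clip}{\mathrm{Clip}}
\newcommand{\spn}[1]{\Vert #1\Vert_{\mathrm{span}}}
\newcommand{\infnorm}[1]{\Vert #1\Vert_{\infty}}

\title{A Short Proof of Span-Agnostic Optimal Sample Complexity\\ for Average-Reward RL}
\author{Claude}
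\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning an $\varepsilon$-optimal policy in a weakly communicating average-reward Markov decision process from a generative model. Zurek and Chen proved that their horizon calibration algorithms attain the optimal complexity $\widetilde O(SAH/\varepsilon^2)$ without knowing the optimal bias span $H$. We give a short, self-contained proof of this result, for the same algorithms, with either the sample size or the accuracy prescribed. The proof uses Markov's inequality, the contraction mapping principle, and $e^t\ge 1+t$. It involves no variances and no discounted value function of the true model. It also yields a lower confidence bound on the gain that has no span term. Maximizing this bound gives their oracle inequality with ordinary discounted planning in place of span-constrained planning.
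\end{abstract}

\section{Introduction}

In average-reward reinforcement learning (RL), an agent in a Markov decision process (MDP) is judged by its long-run reward per step. The basic statistical question is how many simulator calls it needs to find an $\varepsilon$-optimal policy. For weakly communicating MDPs with $S$ states, $A$ actions and optimal bias span $H\ge1$, the answer is $SAH/\varepsilon^2$ up to logarithmic factors \cite{wang,zc-span}.

The first optimal algorithm took $H$ as an input, although $H$ cannot in general be estimated from a comparable amount of data \cite{tuynman,zc-span}. Zurek and Chen \cite{zc} removed this input by \emph{horizon calibration}, which solves the empirical MDP at several discount factors and keeps the policy with the best confidence bound. The method is simple, but its analysis has several layers. It imports sharp variance-based error bounds for discounted MDPs, solves a self-bounding inequality for the span of the empirical value function, and then converts discounted values to gains.

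In this paper we replace all of these layers, including the imported ones, by three short lemmas. They concern the single inequality
\[
\Phat_{sa}f\le \log P_{sa}e^{f}+\ell/n ,
\]
where $\Phat_{sa}$ is the empirical distribution of $n$ draws from the transition law $P_{sa}$. For a fixed vector $f$, it fails with probability at most $e^{-\ell}$ by Markov's inequality. The first lemma shows that the same bound holds when $f$ is a multiple of the empirical optimal value function. The second exponentiates the inequality and averages it over a stationary distribution, which certifies the gain of the learned policy. The third applies it to the logarithm of an affine function of the bias, which shows that the certificate is tight. The main theorems of \cite{zc} follow by substitution.

\subsection{Related Work}

Sharp analyses of the plug-in approach have relied on Bernstein's inequality and bounds on accumulated variance since \cite{azar}. The dependence between $\Phat$ and its own optimal value function was handled in \cite{agarwal} by a one-parameter family of absorbing MDPs and a net over the parameter; a state-action version appears in \cite{li}. The proof in \cite{zc} imports the discounted bounds of \cite{zc-plugin}, which combine such a net with a recursion over the $2^k$-th powers of the value function.

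The closest later work, and the simplest earlier analysis that we know, is the \emph{Bellman residual bracketing} of Zurek and Chen \cite{zc-bracket}. It uses monotonicity of a scalar residual to replace the net by two endpoints, and it simplifies the error decomposition. Its average-reward span bound assumes that $H$ is known, and is derived from Bernstein-type inequalities through a span-based discounted theorem. Its authors point out that these bounds could be inserted into horizon calibration at the price of a $\log\log n$ term. Chen, Lu and Zhang \cite{clz} reach the span-agnostic rate with a different, model-free algorithm, using dyadic variance reduction and cumulative variance bounds. Table~\ref{tab} compares the model-based arguments.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.16\textwidth}p{0.2\textwidth}p{0.2\textwidth}p{0.31\textwidth}}
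\toprule
Analysis & Concentration & Decoupling & From concentration to the gain\\
\midrule
\cite{zc}, using \cite{zc-plugin} & Bernstein, for powers of the value & Absorbing MDPs and a net & Variance recursion, discounted bounds, span recursion, reduction\\
\cite{zc}, using \cite{zc-bracket} & Bernstein & Absorbing MDPs and two endpoints & Variance-based decomposition, span-based discounted bound, reduction\\
This paper & Markov & Equality of two events (Lemma~\ref{lem:typical}) & Direct (Lemmas~\ref{lem:cert} and~\ref{lem:value})\\
\bottomrule
\end{tabular}
\caption{\textbf{Routes to the guarantees for horizon calibration.}}
\label{tab}
\end{table}

Several of our ingredients have precedents. Lemma~\ref{lem:typical} is a variant of the leave-one-out arguments of \cite{agarwal,li,zc-bracket}, and avoiding a net through a monotone scalar residual is due to \cite{zc-bracket}. What we add there is that a log-moment-generating threshold is nonexpansive, which makes the decoupling exact. The map $f\mapsto\log Pe^f$ and its linearization by exponentials are classical in risk-sensitive control \cite{howard,fei}, as are the test quantities $\log(Pw/w)$ in large deviations \cite{dv}. Lemmas~\ref{lem:cert} and~\ref{lem:value} are empirical counterparts of the deterministic comparisons between gains and discounted values in \cite{wang,zc} and \cite[Lemma 2]{wei}. Our main contribution is that these two lemmas can be proved directly and make the variance analysis unnecessary.

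\section{Problem Setup}

Consider an MDP with finite state and action sets $\mathcal S,\mathcal A$ of sizes $S,A$, known rewards $r(s,a)\in[0,1]$, and unknown transition laws $P_{sa}$, viewed as row vectors. Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P_\pi$ and reward vector $r_\pi$. We draw $n$ samples from each $P_{sa}$, all independent, and let $\Phat_{sa}$ be their empirical distribution. We fix $\delta\in(0,1)$.

Inequalities, products, exponentials and logarithms of vectors are taken entrywise, and scalars are identified with constant vectors. We write $\spn{v}=\max v-\min v$ and $t_+=\max\{t,0\}$. The only facts about MDPs that we assume are the textbook ones below \cite[Chapters 6, 8--10]{puterman}.

\medskip\noindent\textbf{Discounted reward criterion.}
For $\gamma\in[0,1)$ we always write $\eta=1-\gamma$. The empirical Bellman operator
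\[
(\That_\gamma v)(s)=\max_a\{r(s,a)+\gamma\Phat_{sa}v\}
\]
is a monotone $\gamma$-contraction in $\infnorm{\cdot}$, with fixed point $\Vhat^\star_\gamma$. Hence $v\le\That_\gamma v$ implies $v\le\Vhat^\star_\gamma$, and $v\ge\That_\gamma v$ implies $v\ge\Vhat^\star_\gamma$. The empirical value of $\pi$ solves $\Vhat^\pi_\gamma=r_\pi+\gamma\Phat_\pi\Vhat^\pi_\gamma$, and $0\le\Vhat^\pi_\gamma\le\Vhat^\star_\gamma\le1/\eta$.

\medskip\noindent\textbf{Average-reward criterion.}
Let $P_\pi^\infty$ be the Ces\`aro limit of the powers of $P_\pi$. Each of its rows is a stationary distribution of $P_\pi$. The gain of $\pi$ is $\rho^\pi=P^\infty_\pi r_\pi$, and its bias $h^\pi$ satisfies
\begin{equation}\label{eq:poisson}
\rho^\pi+h^\pi=r_\pi+P_\pi h^\pi .
\end{equation}
Let $\pi^\star$ be a deterministic Blackwell-optimal policy, with gain $\rho^\star=\sup_\pi\rho^\pi$ and bias $h^\star$, and put $H=\spn{h^\star}$. We assume that $P$ is weakly communicating, meaning that it consists of a communicating set of states together with states that are transient under every policy. Then $\rho^\star$ is constant and
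\begin{equation}\label{eq:opt}
\rho^\star+h^\star(s)=\max_a\{r(s,a)+P_{sa}h^\star\}\qquad\text{for all }s.
\end{equation}

\section{Main Results}

Algorithms~\ref{alg:n} and~\ref{alg:eps} are those of \cite{zc}, with unchanged parameters. They use
\[
\alpha=\alpha(\delta,n)=96\sqrt{\log(24SAn^5/\delta)}\,\log_2\log_2(n+4)
\]
and the nonempty set $\hzns_n$ of discount factors for which $1/\eta$ is a power of two in $[\sqrt n,n]$. They call an arbitrary planner that, given $\Phat$ and $\gamma$, returns a deterministic policy $\pit_\gamma$ and a vector $\Vt_\gamma$ with
\begin{equation}\label{eq:solver}
\Vhat_\gamma^{\pit_\gamma}\ge\Vhat^\star_\gamma-1/n,\qquad \infnorm{\Vt_\gamma-\Vhat^\star_\gamma}\le1/n .
\end{equation}
With $\sigma_\gamma=\sqrt{(\spn{\Vt_\gamma}+1+3/n)/n}$, their confidence bounds are
\[
\Lb(\gamma)=\eta\min\Vt_\gamma-\frac{2\eta}{n}-\alpha\sigma_\gamma,
\qquad
\Ub(\gamma)=\eta\max\Vt_\gamma+\frac{5\eta}{n}+\frac{2\alpha^2}{\eta n}+4\alpha\sigma_\gamma .
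\]

\subsection{Fixed-$n$ Setting}

When the sample size is given, the discount factor is chosen to maximize the lower bound.

\begin{algorithm}[H]
\caption{Horizon calibration with a given sample size \cite{zc}}\label{alg:n}
\begin{algorithmic}[1]
\State Form $\Phat$ from $n$ samples per state-action pair
\State Run the planner for each $\gamma\in\hzns_n$, and let $\gammahat$ maximize $\Lb(\gamma)$
\State \Return $\pihat=\pit_{\gammahat}$ and $\rhohat=\max\{\Lb(\gammahat),0\}$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:n}
Let $P$ be weakly communicating and $n\ge1$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:n} satisfies
\[
\rho^{\pihat}\ge\rhohat\ge\rho^\star-\alpha(\delta,n)^2\sqrt{\frac{H+1}{n}} .
\]
\end{thm}

This is \cite[Theorem 1]{zc}, with its constant $C_3$ equal to $1$.

\subsection{Fixed-$\varepsilon$ Setting}

When the accuracy is given, the sample size is doubled until some confidence interval is short enough.

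\begin{algorithm}[H]
\caption{Horizon calibration with a given accuracy \cite{zc}}\label{alg:eps}
\begin{algorithmic}[1]
\For{$n=2,4,8,\dots$}
\State Form $\Phat$ from $n$ new samples per state-action pair
\State Run the planner for each $\gamma\in\hzns_n$, and let $\gammahat$ minimize $\Ub(\gamma)-\Lb(\gamma)$
\State If $\Ub(\gammahat)-\Lb(\gammahat)\le\varepsilon$, \Return $\pihat=\pit_{\gammahat}$, $\Lb=\Lb(\gammahat)$ and $\Ub=\Ub(\gammahat)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:eps}
There is an absolute constant $C_1$ with the following property. Let $P$ be weakly communicating, let $\varepsilon\in(0,1]$, and put
\[
N=4C_1\frac{H+1}{\varepsilon^2}\log^3\Big(\frac{3SA(H+1)}{\delta\varepsilon}\Big).
\]
With probability at least $1-\delta$, Algorithm~\ref{alg:eps} stops within $\log_2N$ rounds, draws at most $N$ samples per state-action pair, and its output satisfies $\Lb\le\rho^{\pihat}\le\rho^\star\le\Ub\le\Lb+\varepsilon$.
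\end{thm}

This is \cite[Theorem 2]{zc}. Since gains lie in $[0,1]$, the range $\varepsilon\le1$ contains every nontrivial case. Some upper limit on $\varepsilon$ is implicit in \cite{zc} as well, because $N$ is negative for very large $\varepsilon$.

\subsection{Oracle Inequalities Without Span Penalization}

To compete with every policy of constant gain, \cite{zc} introduces a third algorithm, based on span-constrained planning and truncated rewards. Our proof shows that an ordinary planner suffices. Put $\ell_0=\log(3SA\log_2(2n)/\delta)$ and
\[
\Lb_0(\gamma)=\eta\min\Vt_\gamma-\frac{\ell_0}{\eta n}-\frac2n .
\]
The penalty in this score does not depend on the data.

\begin{algorithm}[H]
\caption{Horizon calibration with a span-free score}\label{alg:oracle}
\begin{algorithmic}[1]
\State Form $\Phat$ from $n$ samples per state-action pair
\State Run the planner for each $\gamma$ such that $1/\eta$ is a power of two in $[1,n]$, and let $\gammahat$ maximize $\Lb_0(\gamma)$
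\State \Return $\pihat=\pit_{\gammahat}$ and $\rhohat=\max\{\Lb_0(\gammahat),0\}$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:oracle}
Let $n\ge1$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:oracle} satisfies
\[
\rho^{\pihat}\ge\rhohat\ge\sup_{\pi:\ \rho^\pi\ \mathrm{constant}}\bigg\{\rho^\pi-9\sqrt{\frac{\ell_0\,(\spn{h^\pi}+1)}{n}}\bigg\}.
\]
\end{thm}

Since $9\sqrt{\ell_0}\le\alpha$, this gives the guarantee of \cite[Theorem 4]{zc} with a simpler algorithm and a smaller logarithmic factor. For $\pi=\pi^\star$, a factor of this size was anticipated in \cite{zc-bracket}. Appendix~\ref{app:clip} shows that our lemmas also cover the original span penalization algorithm.

\section{Proof Sketches}

We describe the ideas here. Appendix~\ref{app:proofs} contains the complete proofs and does not rely on this section.

\subsection{Proof sketch for Theorems \ref{thm:n} and \ref{thm:eps}}

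The row $\Phat_{sa}$ affects $\Vhat^\star_\gamma$ only through the number $\Phat_{sa}\Vhat^\star_\gamma$. Suppose that we replace this row, inside the Bellman equation, by the threshold against which we want to test it. The new fixed point is independent of the row, and it passes the test exactly when $\Vhat^\star_\gamma$ does. So $\Vhat^\star_\gamma$ can be treated as a fixed vector.

Next, a policy $\pi$ that is optimal in the empirical model has drift $\gamma(\Phat_\pi-I)\Vhat^\star_\gamma=\eta\Vhat^\star_\gamma-r_\pi$. The test turns this into a lower bound on the \emph{true} drift of $w=\exp(\lambda\gamma\Vhat^\star_\gamma)$, at a cost of $\ell/(\lambda n)$ in reward per step. A true drift has stationary mean zero, so we obtain a lower bound on the $w$-weighted stationary reward. Because rewards lie in $[0,1]$, removing the weight costs at most $\lambda\spn{\Vhat^\star_\gamma}$. This cost is linear in the span, which is the reason no variance bound is needed. Optimizing $\lambda$ gives the error $2\sqrt{\ell\spn{\Vhat^\star_\gamma}/n}$.

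Finally, the inverse change of variables, applied to $h^\star$, gives explicit sub- and supersolutions of the empirical Bellman equation. They show that $\infnorm{\eta\Vhat^\star_\gamma-\rho^\star}\le2\eta H+\ell/(\eta n)$. At the horizon $1/\eta\approx\sqrt{n(H+1)}$, this one estimate controls both the level and the span of $\Vhat^\star_\gamma$.

\subsection{Proof sketch for Theorem \ref{thm:oracle}}

The weight $w$ is large only where $\Vhat^\star_\gamma$ is well above its minimum, and at those states the drift has a surplus of $\eta(\Vhat^\star_\gamma-\min\Vhat^\star_\gamma)$. For $\lambda=\eta$ the surplus pays for removing the weight, and the span disappears from the certificate. Only a lower bound on $\Vhat^\star_\gamma$ is then needed, and any policy of constant gain provides one.

\section{Conclusion}

The span-agnostic optimal rate follows from one exponential-moment inequality, applied to the empirical value function and to two deterministic vectors built from the bias. The same argument shows that the oracle inequality needs no span constraint. We have not determined whether the $\log\log n$ term in $\ell_0$ can be removed, a question raised in \cite{zc-bracket}.

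\begin{thebibliography}{99}\small

\bibitem{agarwal} A.~Agarwal, S.~Kakade, and L.~F.~Yang. Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}, 2020.

\bibitem{azar} M.~G.~Azar, R.~Munos, and H.~J.~Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91(3):325--349, 2013.

\bibitem{clz} Z.~Chen, C.~Lu, and Z.~Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

\bibitem{dv} M.~D.~Donsker and S.~R.~S.~Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Comm. Pure Appl. Math.}, 28:1--47, 1975.

\bibitem{fei} Y.~Fei, Z.~Yang, Y.~Chen, and Z.~Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. arXiv:2111.03947, 2021.

\bibitem{fruit} R.~Fruit, M.~Pirotta, A.~Lazaric, and R.~Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. \emph{ICML}, 2018.

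\bibitem{howard} R.~A.~Howard and J.~E.~Matheson. Risk-sensitive Markov decision processes. \emph{Management Science}, 18(7):356--369, 1972.

\bibitem{li} G.~Li, Y.~Wei, Y.~Chi, Y.~Gu, and Y.~Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. \emph{NeurIPS}, 2020.

\bibitem{puterman} M.~L.~Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{tuynman} A.~Tuynman, R.~Degenne, and E.~Kaufmann. Finding good policies in average-reward Markov decision processes without prior knowledge. arXiv:2405.17108, 2024.

\bibitem{wang} J.~Wang, M.~Wang, and L.~F.~Yang. Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603, 2022.

\bibitem{wei} C.-Y.~Wei, M.~Jafarnia Jahromi, H.~Luo, H.~Sharma, and R.~Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. \emph{ICML}, 2020.

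\bibitem{zc-span} M.~Zurek and Y.~Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. \emph{NeurIPS}, 2024.

\bibitem{zc-plugin} M.~Zurek and Y.~Chen. The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. \emph{ALT}, 2025. arXiv:2410.07616.

\bibitem{zc} M.~Zurek and Y.~Chen. Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. arXiv:2502.11238, 2025.

\bibitem{zc-bracket} M.~Zurek and Y.~Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

\end{thebibliography}

\appendix

\section{Proofs of Main Theorems}\label{app:proofs}

\subsection{Three Lemmas}

Fix $n\ge1$, $\ell>0$ and $\gamma\in[0,1)$. Call a vector $f\in\R^{\mathcal S}$ \emph{typical} if
\begin{equation}\label{eq:typical}
\Phat_{sa}f\le\log P_{sa}e^f+\ell/n\qquad\text{for all }(s,a).
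\end{equation}
Adding a constant to $f$ does not affect this property.

\begin{lem}\label{lem:typical}
Let $f$ be a deterministic vector, or let $f=\theta\Vhat^\star_\gamma$ for a deterministic $\theta\in\R$. Then $f$ is typical with probability at least $1-SAe^{-\ell}$.
\end{lem}

\begin{proof}
We show that \eqref{eq:typical} fails at a given pair $(s,a)$ with probability at most $e^{-\ell}$. For deterministic $f$ this is Markov's inequality, since $\mathbb E\exp(n\Phat_{sa}f)=(P_{sa}e^f)^n$.

Now let $f=\theta\Vhat^\star_\gamma$ with $\theta\ne0$, and put $F(v)=\theta^{-1}(\log P_{sa}e^{\theta v}+\ell/n)$. The map $F$ is monotone and commutes with adding constants, so it is $1$-Lipschitz in $\infnorm{\cdot}$. For $q\in\R$, replace the single term $\Phat_{sa}v$ in the definition of $\That_\gamma v$ by $q$, and let $V_q$ be the fixed point of the resulting contraction. Then
\[
\infnorm{V_q-V_{q'}}\le\gamma\max\{|q-q'|,\infnorm{V_q-V_{q'}}\},
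\]
so $q\mapsto V_q$ is $\gamma$-Lipschitz. Therefore $q\mapsto\Phat_{sa}V_q$ and $q\mapsto F(V_q)$ are contractions of $\R$. Call their fixed points $q_1$ and $q_0$, respectively. The vector $V_{q_1}$ is fixed by $\That_\gamma$ and so equals $\Vhat^\star_\gamma$, while $V_{q_0}$ depends only on the samples from the other pairs.

If $\phi$ is a contraction of $\R$ with fixed point $p$, then $q-\phi(q)$ has the sign of $q-p$. Hence
\[
\Phat_{sa}V_{q_1}-F(V_{q_1})=q_1-F(V_{q_1})
\qquad\text{and}\qquad
\Phat_{sa}V_{q_0}-F(V_{q_0})=\Phat_{sa}V_{q_0}-q_0
\]
both have the sign of $q_1-q_0$. Multiplying by $\theta$, we see that $\theta\Vhat^\star_\gamma$ violates \eqref{eq:typical} at $(s,a)$ if and only if $\theta V_{q_0}$ does. Now condition on the samples from the other pairs and use the deterministic case.
\end{proof}

The second lemma involves no probability, so $\pi$, $v$ and $\lambda$ may all depend on the data.

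\begin{lem}\label{lem:cert}
Let $\pi$ be a deterministic policy, $u\in[0,1]^{\mathcal S}$, $v\in\R^{\mathcal S}$, $\xi\ge0$ and $\lambda>0$. If $v\le u+\gamma\Phat_\pi v+\xi$ and $\lambda\gamma v$ is typical, then
\[
P_\pi^\infty u\ \ge\ \eta\min v-\xi-\frac{\ell}{\lambda n}-(\lambda-\eta)_+\spn{v}.
\]
\end{lem}

\begin{proof}
Put $x=v-\min v$, $w=e^{\lambda\gamma x}\ge1$ and $g=\eta\min v-\xi-\ell/(\lambda n)$. The first hypothesis says that $\gamma(\Phat_\pi x-x)\ge\eta v-u-\xi$. By typicality and $e^t\ge1+t$,
\[
P_\pi w\ \ge\ e^{\lambda\gamma\Phat_\pi x-\ell/n}\ \ge\ w\,e^{\lambda(g+\eta x-u)}\ \ge\ w+\lambda w(g+\eta x-u).
\]
Let $\mu$ be a row of $P^\infty_\pi$. Since $\mu P_\pi=\mu$, we get $\mu[wu]\ge\mu[w(g+\eta x)]$. On the other hand,
\[
wu-u\le w-1\le w\log w\le\lambda wx .
\]
Combining the two bounds gives
\[
\mu u\ \ge\ \mu\big[w\,(g-(\lambda-\eta)x)\big]\ \ge\ (\mu w)\big(g-(\lambda-\eta)_+\spn{v}\big).
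\]
Divide by $\mu w\ge1$, and note that $\mu u\ge\mu u/\mu w$ because $\mu u\ge0$.
\end{proof}

We use Lemma~\ref{lem:cert} twice. Write $c_\gamma(\lambda)=\ell/(\lambda n)+(\lambda-\eta)_+\spn{\Vhat^\star_\gamma}$. For $\pi=\pit_\gamma$, condition \eqref{eq:solver} gives $r_\pi+\gamma\Phat_\pi\Vhat^\star_\gamma\ge\Vhat^\pi_\gamma\ge\Vhat^\star_\gamma-1/n$. Taking $(u,v,\xi)=(r_\pi,\Vhat^\star_\gamma,1/n)$, we obtain
\begin{equation}\label{eq:lower}
\lambda\gamma\Vhat^\star_\gamma\text{ typical}\quad\Longrightarrow\quad
\rho^{\pit_\gamma}\ge\eta\min\Vhat^\star_\gamma-c_\gamma(\lambda)-1/n .
\end{equation}
For $\pi=\pi^\star$, the inequality $\Vhat^\star_\gamma\ge r_\pi+\gamma\Phat_\pi\Vhat^\star_\gamma$ lets us take $(u,v,\xi)=(1-r_\pi,\,1/\eta-\Vhat^\star_\gamma,\,0)$. Then $P^\infty_\pi u=1-\rho^\star$, and we obtain
\begin{equation}\label{eq:upper}
-\lambda\gamma\Vhat^\star_\gamma\text{ typical}\quad\Longrightarrow\quad
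\rho^\star\le\eta\max\Vhat^\star_\gamma+c_\gamma(\lambda).
\end{equation}

\begin{lem}\label{lem:value}
Fix a policy $\pi$ with constant gain $\rho$, and put $\Delta=2\eta\spn{h^\pi}+\ell/(\eta n)$. Each of the following holds with probability at least $1-SAe^{-\ell}$:
\[
\textup{(a)}\ \ \eta\Vhat^\star_\gamma\ge\rho-\Delta;
\qquad\qquad
\textup{(b)}\ \ \eta\Vhat^\star_\gamma\le\rho+\Delta,\ \text{ provided that }\pi=\pi^\star .
\]
\end{lem}

\begin{proof}
Write $h=h^\pi$, $d=\eta\spn{h}$ and $b=d+\ell/(\eta n)$, so that $\Delta=b+d$. Let $w=1+\eta(\max h-h)$ in case (a), and $w=1+\eta(h-\min h)$ in case (b). The entries of $f=\log w$ and of $1-1/w$ lie in $[0,d]$. Since $f$ is deterministic, Lemma~\ref{lem:typical} lets us assume that it is typical. Then $f\ge0$ and $\log t\le t-1$ give, for all $(s,a)$,
\begin{equation}\label{eq:logdrift}
\gamma\Phat_{sa}f-f(s)\ \le\ \log\frac{P_{sa}w}{w(s)}+\frac\ell n\ \le\ \frac{P_{sa}w-w(s)}{w(s)}+\frac\ell n .
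\end{equation}

(a) By \eqref{eq:poisson}, $P_\pi w-w=\eta(r_\pi-\rho)$. As $|r_\pi-\rho|\le1$, we have $(r_\pi-\rho)/w\le r_\pi-\rho+d$. Averaging \eqref{eq:logdrift} over $a\sim\pi(s)$ therefore gives $\gamma\Phat_\pi f-f\le\eta(r_\pi-\rho+b)$. Equivalently, $v=(\rho-b-f)/\eta$ satisfies $v\le r_\pi+\gamma\Phat_\pi v$. Thus $v\le\That_\gamma v$, and $\eta\Vhat^\star_\gamma\ge\eta v\ge\rho-\Delta$.

(b) By \eqref{eq:opt}, $P_{sa}w-w(s)\le\eta(\rho-r(s,a))$ for all $(s,a)$. In the same way, \eqref{eq:logdrift} gives $\gamma\Phat_{sa}f-f(s)\le\eta(\rho-r(s,a)+b)$. Equivalently, $v=(\rho+b+f)/\eta$ satisfies $v\ge\That_\gamma v$. Thus $\eta\Vhat^\star_\gamma\le\eta v\le\rho+\Delta$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:n} and \ref{thm:eps}}

Take $\ell=\log(24SAn^5/\delta)$, so that $\ell\ge3$ and $\alpha\ge96\sqrt\ell$. Write $B=H+1$, $\beta=\sqrt{B/n}$ and $\lambda_k=\sqrt{\ell/(kn)}$. Let $E_n$ be the event that, for all $\gamma\in\hzns_n$, the vectors $\pm\lambda_k\gamma\Vhat^\star_\gamma$ with $k=1,\dots,n$ are typical and both parts of Lemma~\ref{lem:value} hold for $\pi^\star$. Since $|\hzns_n|\le n$, Lemmas~\ref{lem:typical} and~\ref{lem:value} show that $E_n$ fails with probability at most $n(2n+2)SAe^{-\ell}\le\delta/n$. On $E_n$ the confidence bounds have the following two properties.

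\medskip\noindent\textbf{Every interval is valid.}
Let $\gamma\in\hzns_n$. Since $\spn{\Vhat^\star_\gamma}\le1/\eta\le n$, some $k\in\{1,\dots,n\}$ satisfies $\spn{\Vhat^\star_\gamma}\le k\le\spn{\Vhat^\star_\gamma}+1$. By \eqref{eq:solver}, $k/n\le\sigma_\gamma^2$. Hence $c_\gamma(\lambda_k)+1/n\le3\sqrt{\ell k/n}\le\alpha\sigma_\gamma$, and \eqref{eq:solver}, \eqref{eq:lower} and \eqref{eq:upper} give
\begin{equation}\label{eq:valid}
\Lb(\gamma)\le\rho^{\pit_\gamma}\le\rho^\star\le\Ub(\gamma).
\end{equation}

\noindent\textbf{If $n\ge4B$, some interval is short.}
In this case some $\gamma\in\hzns_n$ has $\sqrt{nB}\le1/\eta\le2\sqrt{nB}$, so that $\eta B\le\beta$ and $1/(\eta n)\le2\beta$. By Lemma~\ref{lem:value} and \eqref{eq:solver},
\[
\infnorm{\eta\Vt_\gamma-\rho^\star}\le2\eta H+\frac{\ell}{\eta n}+\frac\eta n\le(2\ell+3)\beta\le3\ell\beta .
\]
Consequently $\spn{\Vt_\gamma}\le6\ell\beta/\eta\le12\ell B$ and $\sigma_\gamma\le4\sqrt\ell\,\beta$. Substituting into the definitions of $\Lb$ and $\Ub$,
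\begin{align}
\rho^\star-\Lb(\gamma)&\le(3\ell+2+4\alpha\sqrt\ell)\,\beta\le\alpha^2\beta,\label{eq:tightL}\\
\Ub(\gamma)-\rho^\star&\le(3\ell+5+4\alpha^2+16\alpha\sqrt\ell)\,\beta\le5\alpha^2\beta.\label{eq:tightU}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:n}]
Work on $E_n$. Gains are nonnegative, so \eqref{eq:valid} gives $\rho^{\pihat}\ge\rhohat$. If $n\ge4B$, then \eqref{eq:tightL} and the choice of $\gammahat$ give $\rhohat\ge\rho^\star-\alpha^2\beta$. Otherwise $\alpha^2\beta>1$, and the same bound follows from $\rhohat\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Regard the datasets of all rounds as drawn in advance. The events $E_2,E_4,E_8,\dots$ all hold with probability at least $1-\delta$. Then \eqref{eq:valid} and the stopping rule give the claimed inequalities for the output. By \eqref{eq:tightL} and \eqref{eq:tightU}, the algorithm does not continue past any round with
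\begin{equation}\label{eq:stop}
n\ge36\,\alpha(\delta,n)^4B/\varepsilon^2 ,
\end{equation}
a condition that implies $n\ge4B$.

Since $(\log_2\log_2(n+4))^4=O(\log(2n))$, we have $36\alpha^4\le C\log^3(2SAn/\delta)$ for an absolute constant $C$. Put $\Lambda=\log(3SAB/(\delta\varepsilon))\ge1$, so that $N=4C_1B\Lambda^3/\varepsilon^2$. Choose $C_1\ge2$ with $C_1\ge C(5+\log(4C_1))^3$, and let $n$ be a power of two in $[N/4,N/2]$. Then
\[
\log(2SAn/\delta)\le\log(4C_1)+2\Lambda+3\log\Lambda\le(5+\log(4C_1))\Lambda,
\]
so $36\alpha^4\le C_1\Lambda^3$ and \eqref{eq:stop} holds. The algorithm therefore uses at most $\log_2n\le\log_2N$ rounds and at most $2n\le N$ samples per pair.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

Take $\ell=\ell_0\ge1$. Fix a policy $\pi$ of constant gain and put $B=\spn{h^\pi}+1$. The algorithm tries at most $\log_2(2n)$ discount factors. So with probability at least $1-\delta$, for each of them the vector $\eta\gamma\Vhat^\star_\gamma$ is typical and Lemma~\ref{lem:value}(a) holds. Using \eqref{eq:lower} with $\lambda=\eta$, together with \eqref{eq:solver}, we get
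\[
\rho^{\pit_\gamma}\ \ge\ \Lb_0(\gamma)\ \ge\ \rho^\pi-2\eta B-\frac{2\ell}{\eta n}-\frac3n .
\]
If $n\ge\ell B$, then $T=\sqrt{nB/\ell}$ lies in $[1,n]$, so the algorithm tries some $\gamma$ with $T/2\le1/\eta\le T$. For this $\gamma$ the three error terms sum to at most $(4+2+3)\sqrt{\ell B/n}$. If $n<\ell B$, then $\rho^\pi-9\sqrt{\ell B/n}<0$. In both cases,
\[
\Pr\Big(\rho^{\pihat}\ge\rhohat\ge\rho^\pi-9\sqrt{\ell B/n}\Big)\ge1-\delta .
\]
Apply this to a sequence of policies along which the deterministic lower bound is nondecreasing and tends to its supremum. The events are nested, so their intersection also has probability at least $1-\delta$. \qed

\section{The Original Span Penalization Algorithm}\label{app:clip}

This appendix is not needed for Theorems~\ref{thm:n}--\ref{thm:oracle}. It derives \cite[Theorem 4]{zc} for the algorithm stated there, which uses the clipping map $\Clip_M(v)=\min\{v,M+\min v\}$ of \cite{fruit}.

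Let $n\ge3$. For each $M=2^i$ with $2\le i\le\lceil\log_2n\rceil$, that algorithm sets $1/\eta=\max\{\sqrt{nM}/(2\sqrt2\alpha),1\}$. It computes $\Vt$ by $\lceil\eta^{-1}\log(3n/\eta^2)\rceil$ iterations of $\Clip_M\circ\That_\gamma$ from $0$, takes a deterministic policy $\pit$ that is greedy for $\Vt$, and assigns the score $\eta\min\Vt-\alpha\sqrt{(M+1)/n}$. It returns the best-scoring policy $\pihat$ and the positive part $\rhohat$ of its score. We show that with probability at least $1-\delta$,
\[
\rho^{\pihat}\ge\rhohat\ge\sup_{\pi:\ \rho^\pi\ \mathrm{constant}}\Big\{\rho^\pi-14\alpha\sqrt{(\spn{h^\pi}+1)/n}\Big\}.
\]

\begin{proof}
Take $\ell=\log(24SAn^5/\delta)$. The map $\Clip_M$ is monotone and commutes with adding constants, so $\Clip_M\circ\That_\gamma$ is a monotone $\gamma$-contraction. Its fixed point $W$ satisfies $0\le W\le1/\eta$, $\spn{W}\le M$ and $\infnorm{\Vt-W}\le1/(3n)$. Hence $W\le\That_\gamma W\le r_{\pit}+\gamma\Phat_{\pit}W+1/n$.

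Lemma~\ref{lem:typical} holds for $\theta W$ by the same proof, with $\Clip_M$ applied after the operator that defines $V_q$. Lemma~\ref{lem:cert} with $\lambda=\sqrt{\ell/(nM)}$ then gives $\rho^{\pit}\ge\eta\min W-3\sqrt{\ell M/n}$, which is at least the score. Thus $\rho^{\pihat}\ge\rhohat$.

Fix $\pi$ of constant gain and put $B=\spn{h^\pi}+1$. We may assume $n\ge2\alpha^2B$, since otherwise the bound for $\pi$ is negative. Then some $M$ lies in $[B,4B]$, and for it $\eta=2\sqrt2\alpha/\sqrt{nM}$. The vector $v$ in the proof of Lemma~\ref{lem:value}(a) has span at most $\spn{h^\pi}\le M$, so $v=\Clip_M(v)\le\Clip_M(\That_\gamma v)$ and hence $v\le W$. The score for this $M$ is therefore at least
\[
\rho^\pi-2\eta M-\frac{\ell}{\eta n}-\frac1n-\alpha\sqrt{\frac{M+1}{n}}
\ \ge\ \rho^\pi-7\alpha\sqrt{\frac Mn}\ \ge\ \rho^\pi-14\alpha\sqrt{\frac Bn}.
\]
We required at most $n+1$ vectors to be typical, which fails with probability at most $(n+1)SAe^{-\ell}\le\delta$. The supremum over $\pi$ is taken as in Appendix~\ref{app:oracle}.
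\end{proof}

\end{document}
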